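# The Exponent Three in Error Bounds for Strongly Monotone Variational Inequalities with Perturbed Constraint Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** The solution of a strongly monotone, Lipschitzian variational inequality need not be Lipschitzian in the matrix of its inequality constraints, even under the Slater condition. We determine how often its sensitivity can be large. On each compact set of matrices and right-hand sides satisfying that condition, the solution obeys a global Lipschitz-type bound whose coefficient depends on only one of the two data points, and this coefficient exceeds $t$ only on a set of volume $O(t^{-3})$. The constraints may contain fixed smooth convex terms. Near each such data point, either the solution is Lipschitzian or the volume has exact order $t^{-q}$, where $q=3+\max\{n-\ell,0\}$, $n$ is the number of variables and $\ell$ is the number of active constraints. For linear constraints we prove two further results. Integrability of every order below three survives if any chosen entries of the matrix are frozen. Under Gaussian perturbations the modulus of calmness has a cubic tail bound with a polynomial constant, on the event that the solution and multipliers obey given bounds.

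**Keywords** variational inequalities · sensitivity · calmness · matrix perturbations

**Mathematics Subject Classification** 90C31 · 90C33 · 49J53

## 1 Introduction

In models built on variational inequalities, the coefficients of the constraints are often no better known than the right-hand sides. One would therefore like error bounds that allow both to change. The theory for changes in the coefficients is much the weaker of the two, and this paper measures the difference.

Our data are pairs $p=(A,u)\in\mathbb R^{k\times n}\times\mathbb R^k$. They determine the sets

$$S(p)=\{x\in\mathbb R^n\mid c(x,p)\le0\},\qquad c(x,p)=g(x)+Ax-u,$$

and the generalized equation

$$0\in f(x)+N_{S(p)}(x), \tag{1}$$

where $N$ denotes the normal cone. We assume throughout that $f:\mathbb R^n\to\mathbb R^n$ is strongly monotone with modulus $m>0$ and Lipschitzian with modulus $M$. We also assume that each component of $g$ is convex and has a locally Lipschitzian gradient. The polyhedral case is $g=0$. Whenever $S(p)$ is nonempty, (1) has a unique solution $x(p)$ [6].

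For $g=0$ and fixed $A$, Robinson and Lu [14, Theorem 2], following Yen [20], obtained a global Lipschitz bound in $u$. In their Section 4 they explain that a counterexample of Robinson [12], later simplified in [16], prevents such a bound when $A$ varies. Here is a version of it. Project $(0,1)$ onto the set defined by

$$x_2\le0,\qquad \alpha x_1+x_2\le\beta. \tag{2}$$

If $-\alpha^2<\beta<0$, the projection is $(\beta/\alpha,0)$. Its derivative in $\beta$ has norm $1/|\alpha|$, which is unbounded near the origin. However, the part of this region where that norm exceeds $t$ has area only $\frac23t^{-3}$.

This suggests a question. By [14, Theorem 1], a continuous function on a convex set is Lipschitzian exactly when its modulus of calmness is bounded. If the modulus is unbounded, which of its powers are integrable? We show that the exponent three seen in (2) is the general answer under the Slater condition, apart from a gain when fewer than $n$ constraints are active.

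Earlier results under that condition are of three kinds. The first give calmness at each point, or Hölder continuity of order $1/2$ [4, 12, 19]; see [10] for a recent account. The second give Lipschitz continuity under a constant rank condition [1, 11], characterize Lipschitz stability [9], or compute the modulus for fixed $A$ [2]. The third show that degeneracy is absent for almost all data [18]. None of these determines the integrability of the modulus, and we know of no earlier result that does.

The idea of bounding the volume of the ill-conditioned problems comes from Demmel [5]. Applied to the inverse of a square basis matrix, it gives a tail of order $t^{-1}$ (see also [15]), which is too heavy even for a finite mean. We gain two further powers of $t$ because nearly dependent constraints are seldom active together.

Section 2 proves the global bound. Section 3 finds the exact local exponent for every $f$ and $g$, and deduces Sobolev regularity of the solution. Section 4 treats two other models of perturbation for polyhedral sets, and Section 5 describes the limits of the results. Norms of vectors and of data points are Euclidean, and norms of matrices are spectral. We write $\operatorname{vol}$ for Lebesgue measure. A subscript $J$ selects the rows or components with indices in $J$.

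## 2 Calmness and global solution bounds

Section 2.1 identifies the matrices that control the modulus of calmness. Section 2.2 estimates the volume of the data for which those matrices are nearly singular, and derives the global bound.

### 2.1 Multipliers and calmness

Let $\Omega$ be the open set of data satisfying the *Slater condition*: $c(z,p)<0$ for some $z$. For $p\in\Omega$ let $I(p)$ be the set of constraints active at $x(p)$. Let $B(p)=Dg(x(p))+A$, with rows $b_i$. The set $\mathscr M(p)$ of *multipliers* consists of those $\lambda\ge0$ that vanish outside $I(p)$ and satisfy

$$f(x(p))+B(p)^T\lambda=0.$$

It is nonempty. Conversely, a feasible point having such a multiplier solves (1).

**Definition 1** The *modulus of calmness* at $p\in\Omega$, and the *global modulus* at $p$ relative to a compact set $K\subset\Omega$ containing $p$, are

$$\operatorname{clm}x(p)=\limsup_{p'\to p}\frac{\|x(p')-x(p)\|}{\|p'-p\|},\qquad G_K(p)=\sup_{p'\in K\setminus\{p\}}\frac{\|x(p')-x(p)\|}{\|p'-p\|}.$$

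**Definition 2** A set $J\subset I(p)$ is *supporting* at $p$ if $|J|\le n$ and some element of $\mathscr M(p)$ vanishes outside $J$. We put $\sigma_J(p)=\min_{\|v\|=1}\|B_J(p)^Tv\|$, with $1/\sigma_\emptyset=0$.

We use the following single-valued case of [14, Theorem 1], which comes from [13].

**Proposition 1** *Let $\varphi$ be a continuous map from a convex subset $X$ of a Euclidean space to $\mathbb R^n$. Suppose that each $p\in X$ has a neighborhood in $X$ on which $\|\varphi(p')-\varphi(p)\|\le t\|p'-p\|$. Then $\varphi$ is Lipschitzian on $X$ with modulus $t$.*

The next two lemmas are forms of the known Hölder and calmness estimates. We prove them because we need to know what their constants depend on.

**Lemma 1** *On each compact $K\subset\Omega$ the solutions and multipliers are uniformly bounded, and there is a $C$ such that*

$$\|x(p')-x(p)\|^2\le C\|p'-p\|\qquad(p,p'\in K). \tag{3}$$

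*Proof* Write $x=x(p)$ and let $\lambda\in\mathscr M(p)$. Convexity gives, for every $z$,

$$\langle f(x),z-x\rangle\ge-\langle\lambda,c(z,p)\rangle. \tag{4}$$

If every component of $c(z,p)$ is at most $-\gamma<0$, then

$$\gamma\|\lambda\|_1\le\|f(z)\|\,\|z-x\|-m\|z-x\|^2. \tag{5}$$

This bounds both $x$ and $\lambda$, and finitely many pairs $(z,\gamma)$ suffice for all of $K$.

Now put $z=x'=x(p')$ in (4). As $c(x',p')\le0$, the right side is at least $-\langle\lambda,c(x',p)-c(x',p')\rangle\ge-C\|p'-p\|$. Add the inequality with $p$ and $p'$ exchanged, and use strong monotonicity. ∎

Thus $x(\cdot)$ is continuous on $\Omega$, and both moduli are Borel functions. If $p_\nu\to p\in\Omega$, then eventually $I(p_\nu)\subset I(p)$, and cluster points of multipliers at $p_\nu$ belong to $\mathscr M(p)$. In particular, a set that is supporting at every $p_\nu$ is supporting at $p$.

**Lemma 2** *For each compact $K\subset\Omega$ there is an $M'$ with the following property. For each $p\in K$ there are $\lambda\in\mathscr M(p)$ and a supporting set $J$ with $\sigma_J(p)>0$ such that*

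$$\operatorname{clm}x(p)\le\frac1m\left[\|\lambda\|+\frac{M'(1+\|x(p)\|^2)^{1/2}}{\sigma_J(p)}\right]. \tag{6}$$

*If $g=0$ we may take $M'=M$.*

*Proof* Write $x=x(p)$ and $B=B(p)$. Choose $p_\nu=(A_\nu,u_\nu)\to p$ attaining the upper limit, with solutions $x_\nu$ and multipliers $\lambda_\nu$. We may suppose that $\lambda_\nu\to\lambda\in\mathscr M(p)$ and that $I(p_\nu)$ is a fixed set $I'\subset I(p)$. Then $\lambda$ vanishes outside $I'$.

By Carathéodory's theorem, some multiplier at $p$ is supported on linearly independent rows of $B_{I'}$. Extend these rows to a basis of the row space of $B_{I'}$, indexed by $J\subset I'$. This $J$ is supporting, and $\sigma_J(p)>0$.

The function $F_\nu(z)=f(z)+(Dg(z)+A)^T\lambda_\nu$ is strongly monotone with modulus $m$. On a fixed ball containing all the solutions concerned, it is Lipschitzian with a modulus $M'$ depending only on $K$, $f$ and $g$. We have

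$$F_\nu(x)=B^T(\lambda_\nu-\lambda)\in\operatorname{im}B_J^T,\qquad F_\nu(x_\nu)=(A-A_\nu)^T\lambda_\nu.$$

Put $\delta=\|p_\nu-p\|$ and split $d=x_\nu-x$ as $d_0+d_1$, with $d_0\in\ker B_J$ and $d_1\in\operatorname{im}B_J^T$. Then

$$m\|d\|^2\le\langle F_\nu(x_\nu)-F_\nu(x),d_0+d_1\rangle\le\delta\|\lambda_\nu\|\,\|d\|+M'\|d\|\,\|d_1\|.$$

The constraints in $J$ are active in both problems, so

$$\sigma_J(p)\|d_1\|\le\|B_Jd\|\le(1+\|x_\nu\|^2)^{1/2}\delta+o(\|d\|).$$

Combine these inequalities and let $\nu\to\infty$. ∎

### 2.2 A global solution bound

The next lemma contains the main estimate. It shows that the troublesome data lie in boxes of width $\theta$, each of which has width only $\theta^2$ in one direction.

**Lemma 3** *Let $K\subset\Omega$ be compact and let $J$ have $j$ elements, where $1\le j\le n$. For $0<\theta\le1$ define*

$$Z_J(\theta)=\{p\in K\mid J\text{ is supporting at }p,\ \sigma_J(p)\le\theta\}.$$

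*The points within distance $\theta^2$ of $Z_J(\theta)$ form a set of volume at most $C\theta^{n-j+3}$, with $C$ independent of $\theta$.*

*Proof* All the $O$-estimates below are uniform in $\theta$ and in the points of $K$. Let $p\in Z_J(\theta)$, with solution $x$ and a multiplier $\lambda$ vanishing outside $J$. Take a unit vector $v$ with $\|B_J^Tv\|\le\theta$, and an index $i$ maximizing $|v_i|$. Put $J'=J\setminus\{i\}$. Division by $v_i$ gives a vector $\alpha$, with components in $[-1,1]$, such that

$$b_i=B_{J'}^T\alpha+O(\theta),\qquad -f(x)=B_{J'}^T\mu+O(\theta), \tag{7}$$

where $\mu=\lambda_{J'}+\lambda_i\alpha$.

By Lemma 1 the triple $(B_{J'},\alpha,\mu)$ lies in a fixed bounded subset of a space of dimension $(j-1)(n+2)$. Divide that subset into $O(\theta^{-(j-1)(n+2)})$ cells of diameter at most $\theta$. Classify the points of $Z_J(\theta)$ by their index $i$ and their cell.

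Fix a point $p^0$ in one class, and mark its associated quantities with a superscript $0$. For any $p$ in that class, (7) gives $f(x)-f(x^0)=O(\theta)$, so $x-x^0=O(\theta)$ by strong monotonicity. It also gives $B_J-B_J^0=O(\theta)$, and hence $A_J-A_J^0=O(\theta)$. Since $c_J(x,p)=0$,

$$c_J(x^0,p)=B_J(x^0-x)+O(\theta^2).$$

Moreover $b_i-B_{J'}^T\alpha^0=O(\theta)$. Therefore

$$\begin{gathered}A_J-A_J^0=O(\theta),\qquad c_{J'}(x^0,p)=O(\theta),\\ c_i(x^0,p)-\langle\alpha^0,c_{J'}(x^0,p)\rangle=O(\theta^2).\end{gathered} \tag{8}$$

These estimates remain valid if $p$ moves by at most $\theta^2$.

For fixed $A$, the last two expressions in (8) form an affine function of $u_J$ with determinant $\pm1$. The data in the rows outside $J$ are bounded. By Fubini's theorem, each class therefore contributes volume $O(\theta^{jn}\theta^{j-1}\theta^2)$. Multiplying by the number of classes gives the exponent

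$$jn+j+1-(j-1)(n+2)=n-j+3.\qquad∎$$

**Theorem 1** *Let $K\subset\Omega$ be compact, let $\ell=\max_{p\in K}|I(p)|$, and define $q=3+\max\{n-\ell,0\}$. Then the following hold:*

*a. $G_K$ is finite on $K$. If $p,p'\in K$ and $f'$ is continuous and strongly monotone with modulus $m$, then the solution $x'$ of $0\in f'(x')+N_{S(p')}(x')$ satisfies*

$$\|x'-x(p)\|\le G_K(p)\|p'-p\|+m^{-1}\|f'[x(p')]-f[x(p')]\|. \tag{9}$$

*b. There is a constant $C$ such that for every $t>0$,*

$$\operatorname{vol}\{p\in K\mid G_K(p)>t\}\le Ct^{-q}. \tag{10}$$

*Proof* Finiteness follows from Lemma 2 and the boundedness of $x(\cdot)$ on $K$. Put $y=x(p')$. The two variational inequalities over $S(p')$ give

$$m\|x'-y\|^2\le\langle f'(x')-f'(y),x'-y\rangle\le\langle f(y)-f'(y),x'-y\rangle,$$

and (9) follows by the triangle inequality.

For (b) it suffices to consider large $t$. Choose a compact neighborhood $K'\subset\Omega$ of $K$ on which at most $\ell$ constraints are active, and form the sets $Z_J$ using $K'$. If $G_K(p)>t$, there is a $p'\in K$ with

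$$t\|p'-p\|<\|x(p')-x(p)\|.$$

By (3), $\|p'-p\|=O(t^{-2})$. For large $t$ the segment $[p,p']$ is thus contained in $K'$.

By Proposition 1, this segment contains a point $p''$ with $\operatorname{clm}x(p'')\ge t$. Lemma 2 then supplies a nonempty supporting set $J$ with $0<\sigma_J(p'')=O(t^{-1})$. Consequently there is a constant $C_1$ such that, with $\theta=C_1/t$,

$$p''\in Z_J(\theta),\qquad\|p''-p\|\le\theta^2. \tag{11}$$

There are finitely many choices of $J$, and each has $|J|\le\min\{n,\ell\}$. Lemma 3 now gives (10). ∎

The bound (9) is the counterpart, for varying matrices, of the global bound in [14]. Only the base point $p$ has to avoid the exceptional set in (10). The other point $p'$ may be anywhere in $K$, however degenerate its problem is.

## 3 The exact exponent

We next show that the exponent is attained for every operator $f$, and near every point of $\Omega$ at which Lipschitz continuity fails. Part (a) below is close to the constant rank results cited in Section 1. Part (b) is the new assertion.

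**Theorem 2** *Let $\bar p\in\Omega$ and $q=3+\max\{n-|I(\bar p)|,0\}$.*

*a. If $\sigma_J(\bar p)>0$ for every set $J$ that is supporting at $\bar p$, then $x(\cdot)$ is Lipschitzian near $\bar p$.*

*b. Otherwise, for each sufficiently small closed ball $K$ about $\bar p$ there are positive constants $\kappa$ and $C$ such that, for all large $t$,*

$$\kappa t^{-q}\le\operatorname{vol}\{p\in K\mid\operatorname{clm}x(p)>t\}\le\operatorname{vol}\{p\in K\mid G_K(p)>t\}\le Ct^{-q}. \tag{12}$$

*Proof* Every set that is supporting at a point close enough to $\bar p$ is supporting at $\bar p$. In case (a), the right side of (6) is therefore bounded on a ball about $\bar p$, and Proposition 1 applies.

In case (b) the last inequality in (12) is Theorem 1. The middle one holds because $\operatorname{clm}x\le G_K$ on the interior of $K$. To prove the first, we construct a set of data with large modulus and then estimate its volume. The letter $\kappa$ denotes positive constants independent of the parameter $\theta$ used below.

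Take a supporting set with dependent rows, and enlarge it within $I(\bar p)$ to a set $J$ of size $j=\min\{n,|I(\bar p)|\}$. It remains supporting and dependent. Let $\bar\lambda$ be a multiplier vanishing outside $J$. The map $f$ is a homeomorphism of $\mathbb R^n$, so for $(B,\lambda)\in\mathbb R^{J\times n}\times\mathbb R^J$ we can define

$$\xi=f^{-1}(-B^T\lambda),\qquad A_J=B-Dg_J(\xi),\qquad u_J=g_J(\xi)+A_J\xi. \tag{13}$$

This continuous map takes $(B_J(\bar p),\bar\lambda_J)$ to $(x(\bar p),\bar A_J,\bar u_J)$.

By slightly increasing the right-hand sides outside $J$, we can find an open set $W$ of data for those rows, as near to their nominal values as we wish, whose constraints all hold strictly on a fixed neighborhood of $x(\bar p)$. (If there are no such rows, omit $W$.) There is then a bounded open neighborhood $V$ of $(B_J(\bar p),\bar\lambda_J)$ with the following property. If $(B,\lambda)\in V$, $\lambda>0$ and $\operatorname{rank}B=j$, then (13) and any element of $W$ give a point $p\in K$ with

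$$x(p)=\xi,\qquad I(p)=J,\qquad B_J(p)=B.$$

Its unique multiplier is $\lambda$, extended by zeros.

At such a point,

$$\operatorname{clm}x(p)\ge1/\sigma_J(p). \tag{14}$$

Indeed, take a unit vector $v$ with $\|B^Tv\|=\sigma_J(p)$ and replace $u_J$ by $u_J+sv$. For small $s>0$ the multipliers on $J$ stay positive, so these constraints stay active. The change $d$ in the solution thus satisfies $sv=Bd+o(\|d\|)$. Taking the inner product with $v$ gives $s\le[\sigma_J(p)+o(1)]\|d\|$, which proves (14).

Next choose $(B^*,\lambda^*)\in V$ with $\lambda^*>0$ and $\operatorname{rank}B^*=j-1$. Choose $i$ so that the rows of $B^*$ indexed by $J'=J\setminus\{i\}$ are independent. Let $V^*\subset V$ be an open neighborhood of this point on which $\lambda>0$ and $\det(B_{J'}B_{J'}^T)\ge\kappa$. Define

$$R_\theta=\{(B,\lambda)\in V^*\mid\theta/2<\operatorname{dist}(b_i,\operatorname{im}B_{J'}^T)<\theta\}.$$

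For $B_{J'}$ near $B^*_{J'}$, the subspace appearing here has codimension $n-j+1$ and passes near $b_i^*$. Hence $\operatorname{vol}R_\theta\ge\kappa\theta^{n-j+1}$ for small $\theta$. On $R_\theta$ we have

$$0<\min_{\|v\|=1}\|B^Tv\|<\theta,\qquad\det(BB^T)\ge\kappa\theta^2. \tag{15}$$

We carry $R_\theta$ into the data space in two steps. The first is the map $(B,\lambda)\mapsto(A_J,\lambda)$. For $\lambda>0$ we can recover $\xi$ as the unique zero of

$$F(z)=f(z)+(Dg_J(z)+A_J)^T\lambda,$$

which is strongly monotone with modulus $m$. It follows that $\xi$ and $B=A_J+Dg_J(\xi)$ are Lipschitzian functions of $(A_J,\lambda)$ on bounded sets. The first map thus has a Lipschitzian inverse on the sets concerned, and the image $R'_\theta$ of $R_\theta$ has volume at least $\kappa\theta^{n-j+1}$.

The second step fixes $A_J$ and sends $\lambda$ to $u_J$. This map is Lipschitzian, and it is injective on each section of $R'_\theta$ because the multiplier is unique. Consider a point where $\xi$ is differentiable in $\lambda$, and let $d$ be its derivative in a direction $\eta$. The derivative of $u_J$ in that direction is $Bd$.

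If $\xi_s$ corresponds to $\lambda+s\eta$, then $F(\xi_s)-F(\xi)=-s(Dg_J(\xi_s)+A_J)^T\eta$. Apply the strong monotonicity of $F$ and a uniform local Lipschitz modulus $M'$ for it, and let $s\downarrow0$. This gives

$$m\|d\|^2\le-\langle\eta,Bd\rangle,\qquad\|B^T\eta\|\le M'\|d\|.$$

So the symmetric part of $-D_\lambda u_J$ dominates $m(M')^{-2}BB^T$.

A real matrix with positive definite symmetric part has determinant at least that of its symmetric part (the Ostrowski–Taussky inequality [8, Section 7.8]). By (15), $|\det D_\lambda u_J|\ge\kappa\theta^2$ almost everywhere on $R'_\theta$.

The area formula [7, 3.2.3] and Fubini's theorem now show that the resulting pairs $(A_J,u_J)$ fill a set of volume at least $\kappa\theta^{n-j+3}=\kappa\theta^q$. On the product of this set with $W$, (14) and (15) give $\operatorname{clm}x>1/\theta$. Take $\theta=1/t$. ∎

Case (b) occurs for every $f$ and $g$ when $n,k\ge2$. To see this, put $\bar x=f^{-1}(0)$ and choose $\bar p$ so that all the constraints are active at $\bar x$ with the same nonzero gradient $b$. Then $\bar x-sb$ is a Slater point for small $s>0$, and any two indices form a dependent supporting set. In particular, the exponent three is attained whenever $k\ge n\ge2$.

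**Corollary 1** *The solution is differentiable almost everywhere in $\Omega$ and belongs to $W^{1,s}_{\mathrm{loc}}(\Omega)$ for $1\le s<3+\max\{n-k,0\}$. In case (b) of Theorem 2, it belongs to $W^{1,s}$ on some neighborhood of $\bar p$ if and only if $s<q$.*

*Proof* The modulus of calmness is finite everywhere, so Stepanov's theorem [7, 3.1.9] gives differentiability almost everywhere. Where the derivative exists, $\|Dx\|=\operatorname{clm}x$.

On a ball $K\subset\Omega$ the difference quotients are dominated by $G_K$, which by (10) is in $L^s$ for every $s$ below the exponent of Theorem 1. By dominated convergence, $Dx$ is the weak derivative and belongs to $L^s$. Conversely, integrability of $\|Dx\|^q$ would imply $t^q\operatorname{vol}\{\|Dx\|>t\}\to0$, contrary to (12). ∎

This bears on the practice of differentiating an expected solution by averaging derivatives of sampled solutions. Let $p$ have a bounded density with compact support in $\Omega$. Dominated convergence shows that the derivative of $h\mapsto\mathbb E\,x(p+h)$ at zero is $\mathbb E\,Dx(p)$. The estimator $Dx(p)$ has finite variance, so its sample means obey the central limit theorem. Its third moment is infinite, however, if the density is bounded away from zero near a point of type (b) with at least $n$ active constraints.

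## 4 Polyhedral sets

In this section $g=0$, and $a_i$ denotes row $i$ of $A$. The results so far perturb every entry of $A$, and their constants involve a sum over all possible bases. We address these two features in turn.

### 4.1 Perturbation of selected entries

Some entries of a constraint matrix, such as its structural zeros, are usually exact. Freezing them confines the data to a set of volume zero, about which (10) says nothing.

**Theorem 3** *Let $g=0$, and let $\mathscr V$ be the affine space of data obtained by fixing any collection of entries of $A$, leaving the other entries and all of $u$ free. If $K$ is a compact subset of $\Omega\cap\mathscr V$, then for each $0<s<3$ the function $G_K^s$ is integrable over $K$ with respect to Lebesgue measure on $\mathscr V$.*

*Proof* Let $t$ be large and suppose that $G_K(A,u)>t$. The proof of Theorem 1 gives $J$ and $p''$ satisfying (11). Here $p''\in\mathscr V$, and the rows of $A''_J$ are independent. Fix one such $J$, of size $j$. Some $j\times j$ minor $\Delta$ of $A_J$ is not identically zero on $\mathscr V$. By (11) the least singular value of $A_J$ is at most $2\theta$, so $|\Delta(A)|=O(\theta)$.

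For $0<\gamma<1$ the function $|\Delta|^{-\gamma}$ is locally integrable. This follows by induction on the number of free entries on which $\Delta$ depends. If $y$ is one of them, then $\Delta=\Delta_1y+\Delta_0$, where $\Delta_1$ is a nonzero polynomial that is affine in each remaining entry. The integral of $|\Delta|^{-\gamma}$ over a bounded interval of $y$ is $O(|\Delta_1|^{-\gamma})$. By Markov's inequality, the matrices under consideration therefore form a set of measure $O(\theta^\gamma)$.

Fix one of these matrices. As in (7), choose $i$ and a bounded $\alpha$ with $a_i=A_{J'}^T\alpha+O(\theta)$, where $J'=J\setminus\{i\}$. For each $u$ under consideration, the solution $x''$ at the associated point $p''$ satisfies

$$u_J=A_Jx''+O(\theta^2),\qquad -f(x'')=A_{J'}^T\mu+O(\theta)$$

for some $\mu$ in a fixed bounded subset of $\mathbb R^{j-1}$.

Divide that subset into $O(\theta^{1-j})$ cells of diameter at most $\theta$. Within one cell $x''$ varies by $O(\theta)$. Hence $u_{J'}$ varies by $O(\theta)$, and $u_i-\langle\alpha,u_{J'}\rangle$ varies by $O(\theta^2)$. These vectors $u$ thus have total measure $O(\theta^{1-j}\theta^{j+1})=O(\theta^2)$.

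By Fubini's theorem, $\{G_K>t\}$ has measure $O(t^{-2-\gamma})$ for every $\gamma<1$. ∎

Example (2), with both right-hand sides allowed to vary, shows that $s=3$ can fail when just one matrix entry is free.

### 4.2 Gaussian perturbations

We now obtain the cubic tail with a constant that is polynomial in the dimensions. The proof changes variables separately on disjoint events indexed by active sets, so the number of those sets never enters. This device is familiar from the smoothed analysis of the simplex method [3, 17].

**Theorem 4** *Let $g=0$, and let the entries of $p$ be independent normal variables with arbitrary means and common standard deviation $\varepsilon>0$. Almost surely, either $S(p)$ is empty, or $p\in\Omega$ and there is a unique multiplier $\lambda$. For positive $\Lambda$, $R$ and $t$, the probability that*

$$p\in\Omega,\quad\|\lambda\|\le\Lambda,\quad\|x(p)\|\le R,\quad\operatorname{clm}x(p)>\frac{\Lambda+Mt\sqrt{1+R^2}}{m}$$

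*is at most*

$$\frac{k\,n^{3/2}\Lambda\left(M\sqrt n+\Lambda\sqrt k\;\mathbb E\|A\|\right)}{\sqrt{2\pi}\,m^2\varepsilon^2\,t^3}. \tag{16}$$

*Proof* Almost surely, every set of at most $n$ rows of $A$ is independent, as is every set of $n+1$ rows of $[A\ u]$. The active rows at any feasible point are then independent, which proves the first assertion.

Almost surely the active constraints also have positive multipliers. Indeed, if constraint $i$ is active and $\lambda_i=0$, then $x(p)$ solves the problem with that constraint deleted. That solution does not depend on $u_i$, so the equality $u_i=\langle a_i,x(p)\rangle$ has probability zero.

On the event in the theorem, (6) gives $\sigma_{I(p)}(p)<1/t$. As in (7), some active row $a_i$ is then within $\theta=\sqrt n/t$ of the span of the other active rows. Fix $i$. For $J$ not containing $i$, with $|J|\le n-1$, put $L=\ker A_J$, and let $h=\Pi_La_i$ be the orthogonal projection of $a_i$ on $L$. It suffices to estimate the sum over $J$ of the probabilities of

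$$E_J=\{I(p)=J\cup\{i\},\ \lambda_J>0,\ 0<\lambda_i\le\Lambda,\ \|h\|\le\theta\}.$$

Let $p^-$ denote all the data except $u_i$, and let $T$ be the set of indices outside $J\cup\{i\}$. For $\tau>0$, let $H_J(\tau)$ be the event, depending only on $p^-$, that there exist $z$ and $\mu>0$ with

$$f(z)+\tau a_i+A_J^T\mu=0,\qquad A_Jz=u_J,\qquad A_Tz<u_T. \tag{17}$$

For fixed $\tau$ these events are disjoint. The reason is that $z$ is the unique solution of the problem with operator $f+\tau a_i$ and constraint $i$ deleted, and $J$ is its active set.

The point $z$ in (17) is determined by

$$A_Jz=u_J,\qquad\Pi_Lf(z)=-\tau h. \tag{18}$$

By strong monotonicity, (18) has a unique solution for every value of $\tau h\in L$. That solution is Lipschitzian in $\tau h$ with modulus $1/m$, and its increments lie in $L$.

We first integrate over $u_i$. For fixed $p^-$, the function $\tau\mapsto\langle a_i,z\rangle$ is Lipschitzian with modulus $\|h\|^2/m$. On $E_J$, the number $u_i$ is the value of this function at some $\tau\in(0,\Lambda]$ for which $H_J(\tau)$ occurs. Since the density of $u_i$ is at most $1/(\sqrt{2\pi}\,\varepsilon)$,

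$$\mathbb P(E_J)\le\frac{\theta^2}{\sqrt{2\pi}\,\varepsilon m}\int_0^\Lambda\mathbb P\big(H_J(\tau),\ \|h\|\le\theta\big)\,d\tau. \tag{19}$$

To gain the third power of $\theta$, fix $\tau$, and condition on $u_J$ and on all rows of $A$ except $a_i$. Parametrize $(a_i,u_T)$ by $(h,\mu,s)\in L\times\mathbb R^J\times\mathbb R^T$, using (18) and

$$a_i=-\tau^{-1}[f(z)+A_J^T\mu],\qquad u_T=A_Tz+s.$$

Then $\Pi_La_i=h$. For fixed $h$, the map $(\mu,s)\mapsto(a_i-h,u_T)$ is an affine bijection onto $L^\perp\times\mathbb R^T$ whose linear part does not depend on $h$. The parametrization therefore multiplies Lebesgue measure by a constant. In these coordinates $H_J(\tau)$ is the set $\{\mu>0,\ s>0\}$, with no restriction on $h$.

Let $\psi(h,\mu,s)$ be the conditional density, and let $h_1$ be one orthonormal coordinate in the nonzero subspace $L$. As functions of $h$, the vectors $a_i$ and $u_T$ are Lipschitzian with moduli $M/m$ and $\tau\|A_T\|/m$ respectively. Differentiating the normal density gives, almost everywhere,

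$$\left|\frac{\partial\psi}{\partial h_1}\right|\le Q\psi,\qquad Q=\frac{M\|a_i-\mathbb Ea_i\|+\tau\|A\|\,\|u^--\mathbb Eu^-\|}{m\varepsilon^2},$$

where $u^-$ is $u$ without its $i$th component. Note that $Q$ does not depend on $J$.

A nonnegative, integrable, locally Lipschitzian function on the line is bounded by half its total variation. Applying this along the lines in the direction of $h_1$, and then removing the conditioning, we obtain

$$\mathbb P\big(H_J(\tau),\ \|h\|\le\theta\big)\le\theta\,\mathbb E\big[Q\,\mathbf 1_{H_J(\tau)}\big].$$

The events $H_J(\tau)$ are disjoint and $A$ is independent of $u$. For $\tau\le\Lambda$, the sum of the right sides over $J$ is therefore at most

$$\theta\,\mathbb EQ\le\frac{\theta}{m\varepsilon}\left(M\sqrt n+\Lambda\sqrt k\;\mathbb E\|A\|\right).$$

Insert this in (19), sum over the $k$ choices of $i$, and put $\theta=\sqrt n/t$. ∎

Values of $\Lambda$ and $R$ can be read off from a Slater point. If all the constraints hold at $z$ with margin $\gamma$, then (5) gives $\|\lambda\|_1\le\|f(z)\|^2/(4m\gamma)$ and $\|x(p)-z\|\le\|f(z)\|/m$.

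## 5 Limits of the results

The estimates do not extend up to the boundary of $\Omega$. Take $n=k=1$, $f(x)=x$, and the constraint $ax\le u$. For $u<0$ and $a\ne0$ the solution is $u/a$, and its modulus of calmness is at least $|u|/a^2$. In any square about the origin this exceeds $t$ on a set whose area has order $t^{-1/2}$. The multiplier is also $|u|/a^2$, so the cubic tail in Theorem 4 fails if the bounds on the solution and multiplier are dropped.

The way in which the data are parametrized matters as well. If we put $\alpha=y^r$ in (2), with $r$ a positive integer, then the derivative in $\beta$ exceeds $t$ on a set of pairs $(y,\beta)$ whose area has order $t^{-2-1/r}$. Theorems 1 and 3 therefore do not carry over to arbitrary smooth families of matrices.

We have treated only inequality constraints and strongly monotone operators. Also, the polynomial constant in (16) applies to the modulus of calmness. We do not know whether the global modulus $G_K$ admits a comparable bound.
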